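# N-BIT PARITY NEURAL NETWORKS WITH MINIMUM NUMBER OF ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ordered network of threshold neurons needs $\lceil\log_2(N+1)\rceil$ neurons to compute the $N$-bit parity function. We determine exactly how well smaller networks can do. For all $N$ and $k$, the least number of inputs on which an ordered network of $k$ threshold neurons with arbitrary real weights differs from parity is $2^{N-1}$ minus the sum of the $2^k-1$ largest binomial coefficients $\binom{N-1}{i}$. For odd $N$ the optimal function is unique up to negating inputs and the output. We also find the minimum number of faces of each dimension on which all neurons are constant, and extend both formulas to layered networks with a common sign pattern of input weights in each layer.

**Key words:** neural networks, XOR problem, threshold circuits, average sensitivity, reflection principle

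**AMS Mathematics Subject Classification:** 68Q06, 05D05, 60C05

## 1 Introduction

The $N$-bit parity function sends $x\in B^N=\{0,1\}^N$ to $|x| \bmod 2$, where $|x|=x_1+\dots+x_N$. We study how accurately it can be computed by a given number of threshold neurons. Put $\theta(t)=1$ for $t\ge0$ and $\theta(t)=0$ for $t<0$. An *ordered network* with $k\ge 1$ neurons is given by

$$b_l=\theta\Big(\sum_{i=1}^N w_{l,i}x_i+\sum_{j<l}v_{j,l}b_j-T_l\Big),\qquad l=1,\dots,k,\tag{1}$$

with arbitrary real weights and thresholds. Its output is $b_k$. These are the threshold circuits with $k$ gates and unrestricted depth. An *error* is an input at which the output differs from parity.

Arslanov [1], continuing [2], proved that the least size of a network without errors is $\lceil\log_2(N+1)\rceil$. The optimal gate count for parity was also obtained earlier by Wegener [3]. The upper bound in [1] is a binary counter. The lower bound makes the neurons constant one by one, each time halving the dimension of a face of the cube. So the minimum number $E(N,k)$ of errors of a network (1) is positive exactly when $2^k\le N$.

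Two lower estimates of $E(N,k)$ follow directly from known results. Applying [1] on disjoint faces of dimension $2^k\le N$ gives $E(N,k)\ge 2^{N-2^k}$. Also, the values of the neurons are determined by $2^k-1$ hyperplanes, so O'Neil's bound [4] on the edges cut by one hyperplane gives

$$E(N,k)\ge 2^{N-1}-(2^k-1)\binom{N-1}{\lfloor (N-1)/2\rfloor}.\tag{2}$$

This is sharp for $k=1$, but it is negative once $2^k$ exceeds about $\sqrt{\pi N/2}$.

For bounded depth, Kane and Williams [5] showed that depth-two circuits agreeing with parity on 99% of the inputs have optimal size $\Theta(\sqrt N)$. Chen, Santhanam and Srinivasan [6] obtained almost optimal average-case bounds at larger depths. The lower bound on the number of hyperplanes that cut all edges of the cube was recently raised to $N^{1-o(1)}$ by Xie [7], and to $\Omega(N/\log N)$ by Wang and Zhang, as reported in [8]. None of these results determines $E(N,k)$.

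The closest exact result is that of Aspnes, Beigel, Furst and Rudich [9]. The sign of a polynomial of degree $D<N$ differs from parity on at least $\sum_{i\le (N-D-1)/2}\binom Ni$ inputs, and this is sharp when $N-D$ is odd. Their bound does not transfer to (1) with $D=2^k-1$. Two neurons already compute an intersection of two halfspaces, which can require degree $\Omega(N)$ [10].

In Section 2 we prove that for all $N,k\ge1$

$$\frac{E(N,k)}{2^N}=\Pr\big[S_{2\lfloor N/2\rfloor}\ge 2^k\big],\tag{3}$$

where $S_n$ is a sum of $n$ independent uniform signs. The theorem of [1] is the description of when (3) vanishes. To see the gain, let $2^k\sim2\sqrt N$. Then (2) is void and the first estimate guarantees an error rate of only $2^{-(2+o(1))\sqrt N}$, whereas the optimal rate (3) tends to $0.0227\ldots$. We also determine the optimal functions for odd $N$, and the largest average sensitivity of a network with $k$ neurons. Section 3 treats layered networks under a sign condition on each layer.

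The proof keeps the halving of faces from [1], but starts it at a random face. Its other classical ingredients are the reflection principle [11] and averaging over orderings of the coordinates, as in Lubell's proof of Sperner's theorem [12]. Searching a family of candidates indexed by signs is in the spirit of Bang's plank theorem [13]; see [14] for a continuous relative of our problem. The new ingredient is Lemma 3. It gives one distribution of the starting face under which every one of the $2^k$ candidates has small point probabilities, although different neurons have unrelated weights.

## 2 Ordered neural networks for approximating the parity function

A counter with $k$ digits distinguishes $2^k$ consecutive values of $|x|$. As in [5, 9], we spend them on the middle of the range. For $N=15$ and $k=3$ this gives

$$b_1=\theta(|x|-8),\quad b_2=\theta(|x|-4b_1-6),\quad b_3=\theta(|x|-4b_1-2b_2-5).$$

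This network errs exactly when $|x|\in\{1,3,12,14\}$, which happens on $940$ of the $32768$ inputs.

The general construction has a step $d$, $1\le d\le N$, which equals $1$ for parity. Put $L=2^k$, $a=\lceil (N-dL)/2\rceil$ and

$$b_l=\theta\Big(|x|-a-d\sum_{j<l}2^{k-j}b_j-d\,2^{k-l}\Big),\qquad l=1,\dots,k.\tag{4}$$

Let $Z=\lfloor(|x|-a)/d\rfloor$. Neuron $l$ tests whether $Z-\sum_{j<l}2^{k-j}b_j\ge2^{k-l}$. Hence $b_1\dots b_k$ is the binary expansion of

$$z(x)=\min\{L-1,\max\{0,Z\}\}.\tag{5}$$

We call (4) the *centred counter*. To compare it with other networks we count faces.

**Definition 1.** A *$d$-face* of the cube is obtained by fixing $N-d$ coordinates, and an *edge* is a $1$-face. A face is *quiet* for a network if every neuron is constant on it.

For $n\ge0$ and $m\ge1$, let $h(n,m)$ be the number of sequences in $\{\pm1\}^n$ having a partial sum equal to $m$. By the reflection principle [11, Chapter III] and symmetry,

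$$h(n,m)=2^n\big(\Pr[S_n\ge m]+\Pr[S_n>m]\big)=2^n-\sum_{i:\,-m\le 2i-n<m}\binom ni .\tag{6}$$

The last sum consists of the $m$ largest binomial coefficients of order $n$, padded with zeros if necessary. Note that $h(n,m)>0$ exactly when $m\le n$.

Put $n=N-d$ and $m=d(L-1)$, so that $a=\lceil(n-m)/2\rceil$. The function (5) jumps when $|x|$ rises to one of the values $a+ds$, $1\le s\le L-1$. A $d$-face with $i$ ones among its fixed coordinates therefore fails to be quiet exactly when $a\le i\le a+m-1$, that is, when $-m\le2i-n<m$. By (6), the centred counter has exactly

$$\binom Nd\,h\big(N-d,\;d(L-1)\big)\tag{7}$$

quiet $d$-faces.

Now let $d=1$, and negate the last neuron if $a$ is odd. This is allowed, because the negation of a threshold function on a finite set is a threshold function. The output is then correct for $a\le|x|\le a+L-1$. Every error lies outside this range, so all $N$ edges at an error are quiet. Every quiet edge contains exactly one error, since parity changes along it. Dividing (7) by $N$ shows that the network makes exactly

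$$h(N-1,\,2^k-1)\tag{8}$$

errors.

Can unequal weights, or weights of different signs, reduce this number? We show that they cannot. In the lower bounds we use the coordinates $u_i=2x_i-1\in\{\pm1\}$.

**Definition 2.** Fix $d,m\ge1$ with $m+d\le N$, put $n=N-d$, and fix vectors $\tau^1,\dots,\tau^m\in\{\pm1\}^N$.

* A *frame* $(r,y)$ consists of a list $r=(r_1,\dots,r_{m+d})$ of distinct coordinates and an assignment $y$ of signs to all other coordinates.
* A *rule* $(\varphi,\varepsilon)$ consists of an injection $\varphi:\{1,\dots,m\}\to\{1,\dots,m+d\}$ and a vector $\varepsilon\in\{\pm1\}^m$.
* A rule *produces* from a frame the $d$-face on which $u=y$ outside the list, and $u_i=\varepsilon_t\tau^t_i$ for $i=r_{\varphi(t)}$, $t=1,\dots,m$.

Given $\varepsilon$, a $d$-face $F$ and an ordering of its $n$ fixed coordinates, we *read* these coordinates in order, in $m$ consecutive phases. A coordinate $i$ read in phase $t$ scores $\varepsilon_t\tau^t_iu_i$. A phase ends as soon as the scores collected in that phase add up to $1$. The ordering is *successful* if all $m$ phases end. Let $p_\varepsilon(F)$ be the fraction of the $n!$ orderings that are successful.

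**Lemma 3.** *In the setting of Definition 2 there is a probability distribution on frames such that, for every rule $(\varphi,\varepsilon)$ and every $d$-face $F$,*

$$\Pr[\text{the rule produces }F]=\frac{p_\varepsilon(F)}{\binom Nd h(n,m)}\le\frac1{\binom Nd h(n,m)}.\tag{9}$$

*Proof.* Let $H\subset\{\pm1\}^n$ be the set counted by $h(n,m)$. Cut $\omega\in H$ at the first moments when its partial sums reach $1,2,\dots,m$. This writes

$$\omega=\omega^1\omega^2\cdots\omega^m\omega^*,$$

where each word $\omega^t$ has sum $1$, and hence odd length $2\lambda_t+1$. The tail $\omega^*$ is unrestricted. We have $\sum_t2\lambda_t\le n-m=N-m-d$.

Draw a frame as follows.

1. Choose $\omega$ uniformly in $H$ and retain only $\lambda=(\lambda_1,\dots,\lambda_m)$.
2. Choose uniformly a list $r$ and disjoint sets $A_1,\dots,A_m$ of coordinates outside it, with $|A_t|=2\lambda_t$.
3. Choose $y$ uniformly subject to $\sum_{i\in A_t}\tau^t_iy_i=0$ for every $t$.

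These steps do not refer to a rule.

Now fix a rule. Let $I$ be the set of free coordinates of the face it produces, let $u$ be the vector of fixed values, and put $J_t=A_t\cup\{r_{\varphi(t)}\}$. We claim that, conditionally on $\lambda$, the following holds.

> $(*)$ The configuration $(I,J_1,\dots,J_m,u)$ is uniform among those in which the sets are disjoint, $|I|=d$, $|J_t|=2\lambda_t+1$, and $\sum_{i\in J_t}\varepsilon_t\tau^t_iu_i=1$ for every $t$.

Indeed, all admissible triples $(r,(A_t),y)$ are equally likely, and each gives a configuration of this kind. To recover a triple from a configuration, we choose $r_{\varphi(t)}$ among the $\lambda_t+1$ coordinates of $J_t$ with $\varepsilon_t\tau^t_iu_i=1$, and we place $I$ in the remaining positions of the list. Thus every configuration comes from exactly $d!\prod_t(\lambda_t+1)$ triples, which proves $(*)$.

Consider a second experiment. Choose $\omega$ uniformly in $H$. Independently, choose a uniform $d$-set $I$ and a uniform ordering $\pi_1,\dots,\pi_n$ of its complement. Put

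$$u_{\pi_s}=\begin{cases}\varepsilon_t\tau^t_{\pi_s}\omega_s&\text{if position $s$ belongs to }\omega^t,\\ \omega_s&\text{if position $s$ belongs to }\omega^*.\end{cases}\tag{10}$$

Let $J_t$ consist of the $\pi_s$ for which $s$ belongs to $\omega^t$. Given $\lambda$, the sets $(I,J_1,\dots,J_m)$ are uniform with the prescribed sizes. Condition also on these sets and on the words $\omega^1,\dots,\omega^m$. The tail and the orders inside the sets $J_t$ remain uniform and independent. So $(\varepsilon_t\tau^t_iu_i)_{i\in J_t}$ is a uniformly random rearrangement of $\omega^t$, that is, a uniform sign vector with sum $1$. Hence $(*)$ holds in this experiment too. Since $\lambda$ has the same distribution in both experiments, so does the face.

Finally, fix $I$ and $\pi$. Reading the face (10) in the order $\pi$ gives the scores $\omega^1,\dots,\omega^m$ in phases $1,\dots,m$, and the unread values form $\omega^*$. Conversely, the scores and unread values of any successful reading form an element of $H$. So (10) is a bijection from $H$ onto the faces with free set $I$ for which $\pi$ is successful. Each of these faces has conditional probability $1/|H|$, and every other face has probability $0$. Averaging over $I$ and $\pi$ gives (9). ∎

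**Theorem 4.** *Let $1\le d\le N$. The minimum number of quiet $d$-faces of an ordered network with $k$ threshold neurons is*

$$\binom Nd\,h\big(N-d,\;d(2^k-1)\big).$$

*Proof.* The centred counter attains this number by (7). For the lower bound put $m=d(2^k-1)$ and $n=N-d$. We may assume $m+d\le N$, since otherwise $h(n,m)=0$.

Take any network (1). Let $\sigma^l_i=1$ if $w_{l,i}\ge0$ and $\sigma^l_i=-1$ otherwise. On a face where $b_1,\dots,b_{l-1}$ are constant, $b_l$ is nondecreasing in each of the variables $\sigma^l_iu_i$. Partition $\{1,\dots,m\}$ into sets $P_1,\dots,P_k$ with $|P_l|=d2^{k-l}$, and put $\tau^t=\sigma^l$ for $t\in P_l$. For use in Theorem 6, choose the partition so that $m\in P_1$.

For a frame $(r,y)$ and $c\in\{0,1\}^k$, define a $d$-face $F_c$ as follows. Start with the face $u=y$, whose $d2^k$ free coordinates are listed by $r$. At step $l=1,\dots,k$, split the current list into its first and second halves.

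* If $c_l=1$, set $u_i=\sigma^l_i$ on the first half and keep the second half as the list.
* If $c_l=0$, set $u_i=-\sigma^l_i$ on the second half and keep the first half as the list.

Step $l$ fixes $|P_l|$ coordinates, whose positions in $r$ depend only on $c$. Hence $F_c$ is produced by a rule that depends only on $c$. Its signs are $\varepsilon(c)_t=2c_l-1$ for $t\in P_l$.

Let $\mathcal F_c$ be the set of $d$-faces on which $(b_1,\dots,b_k)$ is identically $c$. These sets partition the quiet $d$-faces. We claim that for every frame there is a $c$ with $F_c\in\mathcal F_c$.

Suppose $c_1,\dots,c_{l-1}$ have been chosen so that $b_j\equiv c_j$ for $j<l$ on the current face. Let $\xi$ be the vertex of this face that equals $\sigma^l$ on the first half of the list and $-\sigma^l$ on the second. Choose $c_l=b_l(\xi)$. If $c_l=1$, then $\xi$ is the lowest vertex of the next face in the variables $\sigma^l_iu_i$, so $b_l\equiv1$ there. If $c_l=0$, then $\xi$ is the highest vertex of the next face, so $b_l\equiv0$ there. The claim follows by induction.

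Now draw the frame from the distribution of Lemma 3. By the claim and (9),

$$1\le\sum_c\Pr[F_c\in\mathcal F_c]=\frac{\sum_c\sum_{F\in\mathcal F_c}p_{\varepsilon(c)}(F)}{\binom Nd h(n,m)}\le\frac{\sum_c|\mathcal F_c|}{\binom Nd h(n,m)}.\tag{11}$$

This is the required bound. ∎

Our main result follows by taking $d=1$.

**Theorem 5.** *For all $N,k\ge1$, the minimum number of errors of an ordered network with $k$ threshold neurons for the $N$-bit parity function is*

$$E(N,k)=h(N-1,\,2^k-1)=2^N\Pr\big[S_{2\lfloor N/2\rfloor}\ge2^k\big].$$

*Proof.* By Theorem 4 every such network has at least $Nh(N-1,2^k-1)$ quiet edges. Each contains an error, and each error lies on $N$ edges. This gives the lower bound, and (8) gives the upper bound.

For the second equality put $L=2^k$. By (6),

$$2^{-N}h(N-1,L-1)=\tfrac12\Pr[S_{N-1}\ge L-1]+\tfrac12\Pr[S_{N-1}>L-1].$$

If $N$ is odd, then $S_{N-1}$ is even, and both probabilities equal $\Pr[S_{N-1}\ge L]$. If $N$ is even, the second event is $S_{N-1}\ge L+1$. Conditioning on the last step then shows that the right side equals $\Pr[S_N\ge L]$. ∎

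In particular, $E(N,k)=0$ if and only if $2^k\ge N+1$, which is the result of [1]. The $940$ errors of our example cannot be reduced by any network of three neurons.

The equality in (9) also lets us identify the optimal functions.

**Theorem 6.** *Let $N$ be odd. If an ordered network with $k$ neurons makes exactly $E(N,k)$ errors, then its output function is obtained from that of the centred counter with $d=1$ by negating some inputs and possibly the output.*

*Proof.* If $2^k>N$, both functions are parity up to negation. So let $2^k\le N$, and use the notation of the proof of Theorem 4 with $d=1$.

Call an edge *constant* if the output is constant on it. There are at least $Nh(n,m)$ quiet edges, and all of them are constant. There are at most $NE(N,k)=Nh(n,m)$ constant edges, since each contains an error. Hence the constant edges are exactly the quiet ones, and equality holds throughout (11). In particular, for every $c$ and every $F\in\mathcal F_c$, all orderings are successful for $\varepsilon=\varepsilon(c)$.

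Fix such an edge $F$, and put $e_i=\varepsilon_m\tau^m_iu_i=\varepsilon_m\sigma^1_iu_i$ for its fixed coordinates. Order them so that those with $e_i=1$ come first. Phase $m$ ends at a coordinate with $e_i=1$. Therefore phases $1,\dots,m-1$ use only such coordinates, and they use at least $m-1$ of them.

Keep this initial segment, and reorder the remaining coordinates so that those with $e_i=-1$ come first. The first $m-1$ phases are unchanged. In phase $m$ the running total first falls and then rises, so it reaches $1$ only if the remaining $e_i$ have sum at least $1$. The new ordering is also successful, so $\sum_ie_i\ge m$. Thus every constant edge satisfies

$$\Big|\sum_{i\text{ fixed}}\sigma^1_iu_i\Big|\ge m.\tag{12}$$

Since $n$ is even and $m$ is odd, (6) shows that exactly $Nh(n,m)$ edges satisfy (12). So (12) describes the constant edges completely. The substitution $u_i\mapsto\sigma^1_iu_i$ turns them into the constant edges of the centred counter. The cube is connected, so a Boolean function is determined up to negation by its constant edges. ∎

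Recall that the *average sensitivity* of a Boolean function is the number of edges on which it changes, divided by $2^{N-1}$.

**Corollary 7.** *Put $\delta(N,k)=\Pr[S_{2\lfloor N/2\rfloor}\ge2^k]$.*

1. *The least number of neurons of an ordered network that errs on at most a fraction $\delta$ of the inputs is the least $k\ge1$ with $\delta(N,k)\le\delta$. For fixed $0<\delta<1/2$ and $N\to\infty$ it equals*
$$\Big\lceil\tfrac12\log_2N+\log_2\Phi^{-1}(1-\delta)+o(1)\Big\rceil,$$
*where $\Phi$ is the standard normal distribution function.*
2. *Over all probability distributions on ordered networks with $k$ neurons, the least possible error probability on the worst input is $\delta(N,k)$.*
3. *The largest average sensitivity of a function computed by an ordered network with $k$ neurons is $N(1-2\delta(N,k))$.*

*Proof.* Part 1 follows from Theorem 5 and the central limit theorem.

In part 2, averaging over the inputs gives the lower bound. For the upper bound, choose $\eta\in B^N$ uniformly, apply an optimal network to $x\oplus\eta$, and negate the output if $|\eta|$ is odd.

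For part 3, Theorem 4 shows that the output changes on at most $N(2^{N-1}-E(N,k))$ edges. The centred counter with $d=1$ attains this, because its output changes on every edge that is not quiet. ∎

Part 3 says that a symmetric function alternating on the middle levels is extremal among circuits with $k$ gates. Gotsman and Linial [15] conjectured the corresponding statement for polynomial threshold functions of a given degree. In that setting the exact statement is false [16], while its asymptotic form has recently been proved [17].

## 3 Some notes about layered networks and Gamba perceptrons

Suppose the neurons are divided into consecutive layers of widths $k_1,\dots,k_\ell\ge1$, and each neuron may read the inputs and all earlier layers. Call layer $j$ *coherent* if there is a vector $\sigma^j\in\{\pm1\}^N$ with the following property. For each neuron of the layer, with input weights $w_1,\dots,w_N$, the products $\sigma^j_iw_i$ are all nonnegative or all nonpositive.

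The sizes of the weights and the connections between layers are unrestricted, and different layers may have different sign vectors. A layer of width one is always coherent, so the next theorem contains Theorems 4 and 5.

**Theorem 8.** *Consider networks with coherent layers of widths $k_1,\dots,k_\ell$, and put $L=\prod_j(k_j+1)$.*

1. *For $1\le d\le N$, the minimum number of quiet $d$-faces is $\binom Nd h(N-d,d(L-1))$.*
2. *If the last layer consists of the output neuron alone, the minimum number of errors is $h(N-1,L-1)$.*

*Proof.* Put $q_j=k_j+1$ and $Q_j=q_{j+1}\cdots q_\ell$, with $Q_\ell=1$.

For the upper bounds we use a mixed-radix counter; see [18] for related layered constructions. Put $a=\lceil(N-dL)/2\rceil$, and let layer $j$ consist of the neurons

$$\theta\Big(|x|-a-d\sum_{i<j}Q_ig_i-d\,sQ_j\Big),\qquad s=1,\dots,k_j,$$

where $g_i$ is the sum of the outputs of layer $i$. By induction on $j$, the $g_j$ are the digits of the expansion $z(x)=\sum_jQ_jg_j$ of (5). So the count (7) applies. If $d=k_\ell=1$, the output is $z(x)\bmod2$, and the argument for (8) gives $h(N-1,L-1)$ errors.

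For the lower bounds take any network with coherent layers. Put $m=d(L-1)$ and assume, as before, that $m+d\le N$. To a neuron $b$ of layer $j$ associate the function $b$ if its products $\sigma^j_iw_i$ are all nonnegative, and $1-b$ otherwise. Let $g_j\in\{0,\dots,q_j-1\}$ be the sum of these functions. On a face where the earlier layers are constant, every summand is nondecreasing in the variables $\sigma^j_iu_i$.

Given a frame and $c\in\prod_j\{0,\dots,q_j-1\}$, define $F_c$ as follows. At step $j$, split the current list into $q_j$ consecutive blocks of length $dQ_j$, numbered from $0$. Set the blocks before block $c_j$ equal to $\sigma^j$, set those after it equal to $-\sigma^j$, and keep block $c_j$ as the list.

Step $j$ fixes $d(q_j-1)Q_j$ coordinates, whatever $c$ is, and these numbers add up to $m$. Take $d(q_j-1)Q_j$ of the vectors $\tau^t$ equal to $\sigma^j$. Then $F_c$ is produced by a rule depending only on $c$.

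We claim that every frame admits a $c$ such that $F_c$ is quiet and $g_j\equiv c_j$ on it for all $j$. Suppose the layers before $j$ are constant on the current face. For $0\le s\le q_j$, let $\xi_s$ be the vertex of this face that equals $\sigma^j$ on the first $s$ blocks and $-\sigma^j$ on the others.

Let $c_j$ be the least $s\ge0$ with $g_j(\xi_{s+1})\le s$. It exists because $g_j\le q_j-1$. We have $g_j(\xi_{c_j})\ge c_j$, trivially if $c_j=0$ and by minimality otherwise. Monotonicity now gives

$$g_j(\xi_{c_j})=g_j(\xi_{c_j+1})=c_j .$$

These two vertices are the lowest and the highest vertex of the next face. Every summand of $g_j$ is monotone, so every summand is constant on that face. This proves the claim.

Let $\mathcal F_c$ be the set of quiet $d$-faces on which $(g_1,\dots,g_\ell)\equiv c$. These sets are disjoint, and (11) proves part 1. Part 2 follows because every quiet edge contains an error and every error lies on $N$ edges. ∎

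The generalized Gamba perceptron discussed in [1] has $M$ hidden neurons and an output neuron that also reads the inputs. Among such perceptrons with a coherent hidden layer, Theorem 8 gives the exact minimum $h(N-1,2M+1)$ for the number of errors. It vanishes precisely when $M\ge\lfloor N/2\rfloor$, the size of the construction in [19].

Coherence cannot be omitted from part 1. Eight hyperplanes can cut all edges of the $10$-cube [20]. This gives a single layer of width $8$ with no quiet edge, although $h(9,8)>0$. In particular, Theorem 8 does not settle the questions of [1] about perceptrons with an arbitrary hidden layer.

Two further problems arise from our results.

1. Does every decision tree with $L\ge2$ leaves and threshold queries make at least $h(N-1,L-1)$ errors? Our proof uses the fact that in (1) the signs of the input weights of a neuron do not depend on the values of earlier neurons.
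2. What are all the optimal functions in Theorem 5 when $N$ is even?

## 4 Conclusions

For every $N$ and $k$, a binary counter centred on the middle levels of the cube is a most accurate ordered network of $k$ threshold neurons for the $N$-bit parity function. Its error rate is $\Pr[S_{2\lfloor N/2\rfloor}\ge2^k]$, and for odd $N$ its output function is the only optimal one up to negations. This determines the minimum number of neurons for every error rate, and the bound $\lceil\log_2(N+1)\rceil$ is the case of error zero. The same argument gives the exact minimum number of quiet faces of each dimension, and it extends to networks with coherent layers.
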